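# Direct Nash Optimization, Revisited: A Short Proof of the Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Nash Optimization (DNO) trains a language model by a sequence of regressions, each meant to reproduce one step of soft policy iteration. The main theorem of Rosset et al. (2024) bounds the squared total variation error of a step by $O(\mathfrak C_tR_{\max}^2\log(|\Pi|/\delta)/N)$. Their proof combines two imported statistical results with an inversion of the sigmoid and a comparison of $f$-divergences. We give a short, self-contained proof that uses none of these. It rests on two observations: the regression *fits every training pair exactly*, and its residual is the *log-likelihood ratio for swapping two responses*. The bound holds under the original assumptions, with constant 16, for every learning rate.

## 1 Introduction

Human preferences need not be transitive, so a scalar reward cannot always describe them. One alternative is to post-train a language model toward the Nash equilibrium of a preference game (Munos et al., 2023; Swamy et al., 2024). The equilibrium can be approximated by soft policy iteration, but the exact update involves a sum over all responses. DNO (Rosset et al., 2024) replaces that update with a cross-entropy regression on pairs of responses. Its main theorem says that the regression lands close to the exact update.

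The original proof treats this as a general regression problem. It invokes a log-loss bound, applies Pinsker's inequality, invokes a square-loss concentration lemma, and inverts the sigmoid. To reach total variation, it then expands a square, recognizes the cross term as a product of KL divergences, and compares two $f$-divergences.

Two elementary facts replace this chain.

1. **The regression interpolates.** Its labels are deterministic, and a policy in the class matches all of them. Every optimizer therefore has zero residual on the sample. A union bound shows that the residual is rarely nonzero on a fresh pair.
2. **The residual is a log-likelihood ratio.** It compares drawing one response from the target and one from the learned policy with drawing them in the opposite order. The inequality $1-e^{-u}\le u$ then bounds total variation in one line.

The complete proof is in Appendix A and relies on no result from the literature.

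## 2 Preliminaries

Prompts $x\in\mathcal X$ have distribution $\rho$, and responses lie in a finite set $\mathcal Y$. The policy class $\Pi$ is finite. Policies have full support, so that the log-ratios below are defined. We write $\mathcal P(y\succ y'\mid x)$ for the preference function, $\sigma(u)=1/(1+e^{-u})$ for the sigmoid, and $\mathrm{TV}(p,q)=\frac12\sum_y|p(y)-q(y)|$.

Fix an iteration $t$ and condition on the earlier ones. The current policy $\pi_t$ and the sampling policies $\mu_{1,t},\mu_{2,t}$ are then fixed.

**Soft policy iteration.** For a learning rate $\eta>0$, the reward and the target policy are

$$
r_t(x,y)=\mathbb E_{y'\sim\pi_t(\cdot\mid x)}\big[\mathcal P(y\succ y'\mid x)\big],
\qquad
\pi^\star_{t+1}(y\mid x)=\frac{\pi_t(y\mid x)\,e^{r_t(x,y)/\eta}}{Z_t(x)},
$$

where $Z_t(x)$ normalizes.

**The DNO update.** For a triple $\xi=(x,y_1,y_2)$, put

$$
\Delta^\star(\xi)=r_t(x,y_1)-r_t(x,y_2),
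\qquad
\Delta_\pi(\xi)=\eta\log\frac{\pi(y_1\mid x)}{\pi_t(y_1\mid x)}-\eta\log\frac{\pi(y_2\mid x)}{\pi_t(y_2\mid x)}.
$$

Let $\mu$ be the law of $\xi$ when $x\sim\rho$ and, independently given $x$, $y_1\sim\mu_{1,t}(\cdot\mid x)$ and $y_2\sim\mu_{2,t}(\cdot\mid x)$. Algorithm 1 of Rosset et al. draws independent samples $\xi_1,\dots,\xi_N\sim\mu$ and selects

$$
\pi_{t+1}\in\operatorname*{argmax}_{\pi\in\Pi}\ \sum_{i=1}^N\phi\big(\Delta^\star(\xi_i),\Delta_\pi(\xi_i)\big),
\qquad
\phi(a,b)=\sigma(a)\log\sigma(b)+\sigma(-a)\log\sigma(-b).
\tag{1}
$$

Ties may be broken arbitrarily.

## 3 A Short Analysis of DNO

### 3.1 Derivation of the Residual

The analysis concerns a single function,

$$
G_\pi(\xi)=\log\frac{\pi^\star_{t+1}(y_1\mid x)\,\pi(y_2\mid x)}{\pi(y_1\mid x)\,\pi^\star_{t+1}(y_2\mid x)}.
\tag{2}
$$

As written, it is the log-likelihood ratio between the two orders in which $\pi^\star_{t+1}$ and $\pi$ can generate a pair. It is also the regression residual: $Z_t(x)$ cancels in $\Delta_{\pi^\star_{t+1}}$, so

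$$
\Delta_{\pi^\star_{t+1}}=\Delta^\star
\qquad\text{and}\qquad
\Delta^\star-\Delta_\pi=\eta\,G_\pi .
\tag{3}
$$

Let $\nu$ be defined like $\mu$, but with $y_1\sim\pi^\star_{t+1}(\cdot\mid x)$ and $y_2\sim\pi_{t+1}(\cdot\mid x)$. In this notation, the concentrability coefficient of Rosset et al. is the ratio $\mathfrak C_t=\mathbb E_\nu[G_{\pi_{t+1}}^2]\big/\mathbb E_\mu[G_{\pi_{t+1}}^2]$.

### 3.2 Theoretical Analysis

**Theorem 1 (informal).** *Under realizability and boundedness, with probability at least $1-\delta$,*

$$
\mathbb E_{x\sim\rho}\Big[\mathrm{TV}\big(\pi_{t+1}(\cdot\mid x),\pi^\star_{t+1}(\cdot\mid x)\big)^2\Big]
\le\frac{16\,\mathfrak C_tR_{\max}^2\log(|\Pi|/\delta)}{N}.
$$

This is the theorem of Rosset et al. with an explicit constant. The formal statement in Appendix A covers both the data-dependent coefficient of their main text and the uniform coefficient of their appendix.

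**Dependence on the learning rate.** Avoiding the inversion of the sigmoid also closes a gap. The original proof uses

$$
|a-b|\le\frac{\eta R_{\max}}{1-\sigma(1)}\,|\sigma(a)-\sigma(b)| .
$$

Since $\sigma$ is $\frac14$-Lipschitz, this fails for every $a\ne b$ when $\eta R_{\max}\le1$. Replacing $\eta R_{\max}$ by a multiple of $1+\eta R_{\max}$ repairs the inequality, but turns $R_{\max}$ into $R_{\max}+1/\eta$ in the conclusion. Our proof asks only whether the residual vanishes, so $\eta$ plays no role.

**The role of exact labels.** Like the original theorem, ours concerns the update (1), with exact rewards and exact maximization. It does not cover the practical variant of DNO, which estimates win rates. Some use of exactness is unavoidable: Appendix B shows that the bound fails, for any absolute constant, if the labels are replaced by unbiased binary samples.

## 4 Related Work

**Analyses of general preference optimization:** The theorem, its assumptions and the coefficient $\mathfrak C_t$ are due to Rosset et al. (2024), and we know of no proof other than theirs. We keep their two-step outline, which first controls the regression and then passes to policies, and replace the argument in each step. Nan et al. (2026) prove regret bounds for a different iterative method, which uses estimated win rates and explicit exploration.

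**Regression on reward differences:** DNO parameterizes rewards by policies, following DPO (Rafailov et al., 2023). For the square loss, Gao et al. (2024) note that a fit that is exact everywhere recovers the mirror descent update, and they derive regret bounds from an assumed generalization bound. Fisch et al. (2025, Theorem 1) show that the population minimizer recovers the optimal policy when the data have full support. Step 1 of our proof is a finite-sample counterpart of these exact-fit observations.

**Classical ingredients:** The union bound over consistent hypotheses is the Occam's razor argument of Blumer et al. (1987). Bounding total variation by the mean absolute log-likelihood ratio is also classical; see Verdú (2014) and Sason and Verdú (2016). Step 2 applies that idea to a product distribution and its swap. Our contribution is to observe that these two arguments suffice for the theorem.

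## 5 Conclusion

The finite-sample guarantee of DNO follows from reading one function in two ways. As a regression residual, it vanishes on the sample and hence on most fresh pairs. As a log-likelihood ratio, it bounds total variation. The concentrability coefficient connects the two readings.

# Appendix

## A Detailed Proofs

**Definition 1 (Concentrability coefficient).** $\mathfrak C_t\ge0$ is any number, possibly depending on the sample, such that $\mathbb E_\nu[G_{\pi_{t+1}}^2]\le\mathfrak C_t\,\mathbb E_\mu[G_{\pi_{t+1}}^2]$.

**Assumption 1 (Realizability).** $\pi^\star_{t+1}\in\Pi$.

**Assumption 2 (Boundedness).** $\big|\log\frac{\pi(y\mid x)}{\pi_t(y\mid x)}\big|\le R_{\max}$ for all $\pi\in\Pi$ and all $x,y$.

Rosset et al. impose these conditions uniformly over sets of feasible iterates. We need them only for the iterates that occur, so their hypotheses imply ours. (Their realizability statement leaves the words "belongs to $\Pi$" implicit.)

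**Theorem 2 (Formal version of Theorem 1).** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every maximizer $\pi_{t+1}$ in (1) satisfies*

$$
\mathbb E_{x\sim\rho}\Big[\mathrm{TV}\big(\pi_{t+1}(\cdot\mid x),\pi^\star_{t+1}(\cdot\mid x)\big)^2\Big]
\le\frac{16\,\mathfrak C_tR_{\max}^2\log(|\Pi|/\delta)}{N}.
$$

*Proof.* Write $G=G_{\pi_{t+1}}$ and $\varepsilon=\log(|\Pi|/\delta)/N$.

**Step 1: The residual is rarely nonzero.** Since $\partial_b\phi(a,b)=\sigma(a)-\sigma(b)$, the function $\phi(a,\cdot)$ is maximized at $b=a$ and nowhere else. By (3), the policy $\pi^\star_{t+1}\in\Pi$ maximizes every summand of (1). Hence so does $\pi_{t+1}$, and (3) gives $G(\xi_i)=0$ for all $i$.

For a fixed $\pi\in\Pi$ with $\mu(G_\pi\ne0)>\varepsilon$, the probability that $G_\pi$ vanishes at all $N$ samples is at most $e^{-N\varepsilon}=\delta/|\Pi|$. By a union bound, with probability at least $1-\delta$,

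$$
\mu(G\ne0)\le\varepsilon .
\tag{4}
$$

**Step 2: The residual bounds total variation.** Fix $x$. Let $p=\pi^\star_{t+1}(\cdot\mid x)$, $q=\pi_{t+1}(\cdot\mid x)$ and $A=\{y:p(y)>q(y)\}$. Since $p$ and $q$ each sum to one, (2) gives

$$
\mathrm{TV}(p,q)
=\sum_{y_1\in A}\sum_{y_2\in\mathcal Y}\big(p(y_1)q(y_2)-q(y_1)p(y_2)\big)
=\mathbb E_{p\times q}\big[\mathbf 1\{y_1\in A\}\,(1-e^{-G})\big]
\le\mathbb E_{p\times q}|G| ,
\tag{5}
$$

where the last step uses $1-e^{-u}\le u\le|u|$.

Square (5), apply Jensen's inequality, and average over $x$. Assumptions 1 and 2 give $|G|\le4R_{\max}$, so Definition 1 and (4) yield

$$
\mathbb E_{x\sim\rho}\big[\mathrm{TV}(p,q)^2\big]
\le\mathbb E_\nu[G^2]
\le\mathfrak C_t\,\mathbb E_\mu[G^2]
\le16\,\mathfrak C_tR_{\max}^2\,\varepsilon .
\qquad\blacksquare
$$

## B Extensions and Limits

The proof above uses nothing from this appendix.

**Pointwise coverage.** Suppose that $\nu\le C_\infty\,\mu$ as measures. In (5), use $1-e^{-u}\le\mathbf 1\{u\ne0\}$ instead. On the event (4),

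$$
\mathbb E_{x\sim\rho}\Big[\mathrm{TV}\big(\pi_{t+1}(\cdot\mid x),\pi^\star_{t+1}(\cdot\mid x)\big)\Big]
\le\nu(G\ne0)\le\frac{C_\infty\log(|\Pi|/\delta)}{N}.
$$

Under this stronger coverage condition, the $1/N$ rate holds for total variation itself, and Assumption 2 is not needed.

**Sampled labels.** Suppose that each label $\sigma(\Delta^\star(\xi_i))$ in (1) is replaced by an independent Bernoulli variable $B_i$ with that mean, and its complement by $1-B_i$.

**Proposition 1.** *For every $N$ there is an instance satisfying Assumptions 1 and 2, with $|\Pi|=2$ and $R_{\max}=\mathfrak C_t=1$, on which the update with sampled labels has total variation error above $1/5$ with probability at least $1/4$.*

*Proof.* Take one prompt, $\mathcal Y=\{1,2\}$, $\mathcal P\equiv\frac12$ and $\eta=1/N$. Let $\pi_t,\mu_{1,t},\mu_{2,t}$ be uniform, and let $\Pi=\{\pi_t,\pi'\}$ with $\pi'=(\sigma(1),\sigma(-1))$. Then $\pi^\star_{t+1}=\pi_t$, and $R_{\max}=1$ is valid. We have $G_{\pi_t}=0$ and $G_{\pi'}^2=\mathbf 1\{y_1\ne y_2\}$. The latter has mean $\frac12$ under both $\mu$ and $\nu$, because $y_1$ is uniform. So $\mathfrak C_t=1$ is valid too.

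The $B_i$ are fair coins. Also $\Delta_{\pi_t}=0$ and $\Delta_{\pi'}(\xi_i)=\eta s_i$, where $s_i$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put $S=\sum_i(2B_i-1)s_i$. We use the identity

$$
B\log\sigma(b)+(1-B)\log\sigma(-b)=(B-\tfrac12)\,b-\log\cosh(b/2)-\log2
$$

and the bound $\log\cosh u\le u^2/2$. They show that the objective of $\pi'$ exceeds that of $\pi_t$ by at least $\eta S/2-N\eta^2/8=\eta\,(S/2-1/8)$.

The integer $S$ has a symmetric distribution, and conditioning on all but its last summand gives $\Pr(S=0)\le\frac12$. Hence $S\ge1$ with probability at least $\frac14$. In that event $\pi'$ is selected, and its error is $\sigma(1)-\frac12>\frac15$. $\blacksquare$
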